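# Sure Screening via a Nonparametric Quantile Partial Correlation: The Minimax Signal Threshold up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric quantile partial correlation (NQPC) of Xia and Ming screens $p_n$ predictors after an additive adjustment for at most $r_n$ conditional variables. Their sure screening bound is informative only when $r_n=O(\log n)$. We determine, up to a logarithmic factor, how weak the signal and how large the conditional sets can be. We assume bounded predictors, additive components of smoothness $d>1$, a joint density of the conditional variables bounded away from zero and infinity, a Lipschitz conditional density of the response, and nondegeneracy. The adjustments may be misspecified. A bias-corrected estimator of the NQPC then achieves sure screening, with control of false selections, for signals of order $\sqrt{\log (np_n)/n}+r_nn^{-2d/(2d+1)}$, provided that this quantity is small. Conversely, over the same class and for $2r_n\le p_n\to\infty$, no method with at most $\sqrt{p_n}$ false selections is uniformly sure at a small multiple of $\sqrt{\log p_n/n}+r_nn^{-2d/(2d+1)}/\log^2n$. We also sharpen the exponential bound for the original statistic.

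**Keywords:** ultrahigh dimensional screening; quantile partial correlation; conditional variables; sure screening property; minimax lower bound

**MSC:** 62G08; 62G20; 62C20

## 1. Introduction

When predictors far outnumber observations, an analysis often starts by discarding most of them. Following Fan and Lv [1], such a step has the sure screening property if it keeps every active predictor with probability tending to one. Marginal methods, including the quantile method of [2], can miss a predictor whose effect is masked by others. Conditional screening [3] addresses this by adjusting for a set of conditional variables.

Several robust conditional methods are available. Ma, Li and Tsai [4] screened with the quantile partial correlation of [5], which uses a linear adjustment. Chen and Lee [6] revised that theory and extended it to time series. Their bound for deviations of order $r_n^{1/2}n^{-\kappa}$ contains the term $\exp(-cn^{1-4\kappa})$. Xia [7] adjusted nonparametrically for one exposure variable. Xia and Ming [8] introduced the NQPC, which adjusts additively for up to $r_n$ variables, and the associated procedure NQPC-SIS. For signals of order $r_nn^{-\kappa}$ and $L_n$ basis functions, their main theorem bounds the probability of missing an active predictor by a multiple of

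$$
\exp(-c\,a_0^{2r_n}r_n^2n^{1-4\kappa})+(r_nL_n)^2\exp(-c\,a_0^{2r_n}L_n^{-3}n^{1-2\kappa}),\qquad 0<a_0<1/2. \tag{1}
$$

This is informative only if $\kappa<1/4$ and $r_n=O(\log n)$. The closest later result that we know is that of Li, Kong and Zerom [9], for a different conditional utility in additive quantile models. At signal level $n^{-\kappa}$ and smoothness $d>1$, it allows $r_n\asymp n^{\kappa_r}$ with $\kappa_r<d/(2d+1)-\kappa$, and its tail bound again contains $\exp(-cn^{1-4\kappa})$. These results give sufficient conditions only.

This paper makes three contributions, all under conditions (D1)–(D4) of Section 3. First, we construct a corrected estimator of the NQPC whose error exceeds a multiple of $\delta$ with probability at most $9e^{-n\delta^2}$, for any small $\delta\ge r_nn^{-2d/(2d+1)}$. Thus signals of order $n^{-\kappa}$, $0<\kappa<1/2$, can be screened whenever

$$
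\log p_n=o(n^{1-2\kappa})\qquad\text{and}\qquad r_n=o\big(n^{2d/(2d+1)-\kappa}\big). \tag{2}
$$

Second, we prove that no method can improve either exponent in (2) uniformly over our class while making at most $\sqrt{p_n}$ false selections. Third, we improve (1) for the original statistic, keeping the assumption of [8] that the conditional means of the predictors are additive.

The quantity $r_nn^{-2d/(2d+1)}$ is the familiar *squared* error rate of additive regression [10]. Our correction attains it by combining known ideas: density-weighted orthogonal scores [11], sample splitting with undersmoothing [12,13], and averaged stochastic approximation for a problem linearized at a pilot fit [14,15]. The telescoping of scores is related to gradient equilibrium [16]. Two difficulties remain. The density-weighted projection in the correction has no assumed smoothness, and the failure probability must be exponentially small. The lower bound uses the second moment method [17], together with a small oscillation whose phase is hidden by an unknown regression function. A similar hidden periodicity appears in [18].

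Section 2 defines the method, Section 3 states the results, and Section 4 summarizes the algorithm. Section 5 discusses limitations. The proofs are in Appendix A.

## 2. Methodology

### 2.1. A Preliminary

We observe $n$ independent copies of $(Y,\mathbf X)$ with $\mathbf X\in[0,1]^{p_n}$. Fix $\tau\in(0,1)$, and put $\psi_\tau(y)=\tau-I(y<0)$ and $\rho_\tau(y)=y\psi_\tau(y)$. In the additive quantile model

$$
Y=\mu_0+\sum_{j=1}^{p_n}\mu_j(X_j)+\varepsilon,\qquad P(\varepsilon<0\mid\mathbf X)=\tau, \tag{3}
$$

the active set is $\mathcal M_*=\{j:\mu_j\text{ is not constant}\}$, and $s_n=|\mathcal M_*|$. Each $j$ has a nonrandom conditional set $\mathcal S_j\not\ni j$ of size at most $r_n$, where $r_n\ge1$.

Fix $j$ and write $V=X_j$, $Z=\mathbf X_{\mathcal S_j}$ and $r=|\mathcal S_j|$. An *additive function* is a bounded function

$$
u(z)=u_{[0]}+\sum_{l=1}^ru_{[l]}(z_l),\qquad \int_0^1u_{[l]}=0 .
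$$

Let $m_j$ and $g_j$ minimize $E\{\rho_\tau(Y-u(Z))-\rho_\tau(Y)\}$ and $E\{V-u(Z)\}^2$, respectively, over additive functions. The NQPC of [8] is

$$
\varrho_j=\frac{\theta_j}{\sqrt{\tau(1-\tau)\sigma_j^2}},\qquad \theta_j=E[\psi_\tau(Y-m_j(Z))\{V-g_j(Z)\}],\qquad \sigma_j^2=E\{V-g_j(Z)\}^2 .
$$

We often omit $j$ and the argument $Z$. When $Y$ has a conditional density, the definition of $m$ gives

$$
E\{\psi_\tau(Y-m)u\}=0\quad\text{for every additive }u. \tag{4}
$$

Let $d>1$ be the smoothness index and $q=\lceil d\rceil-1$. The original statistic $\widetilde\varrho_j$ replaces expectations by sample means, and $m,g$ by additive B-spline quantile and least squares fits $\widetilde m,\widetilde g$. We take splines of degree $q$ on $L$ equal intervals and include an intercept in both fits.

### 2.2. Proposed Method: Corrected NQPC-SIS

An error in $m$ generally has a first-order effect on $\theta$. We remove this effect with a pilot fit followed by a linear recursion.

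Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^r$. For additive $u$ we have $\|u\|^2=u_{[0]}^2+\sum_l\|u_{[l]}\|^2$, and we define the norm

$$
N(u)=\max\Big\{\|u\|,\ \max_{1\le l\le r}\|u_{[l]}\|_\infty\Big\}.
$$

Let $\mathcal V_L$ consist of the additive functions whose components are polynomials of degree at most $q$ on each of $L$ equal intervals. Continuity is not required.

Choose an accuracy $\delta\in(0,1/e)$. Let $L_0$ and $L_1$ be the smallest powers of two that are at least $(r_n/\delta)^{1/(2d)}$ and $(r_n/\delta^2)^{1/(2d)}$, respectively. Then $\mathcal V_{L_0}\subset\mathcal V:=\mathcal V_{L_1}$. Put $n_0=\lfloor n/3\rfloor$.

The pilot $\widehat m$ minimizes $\sum_{i=2n_0+1}^{3n_0}\rho_\tau(Y_i-u(Z_i))$ over the convex set

$$
\mathcal K=\{u\in\mathcal V_{L_0}:|u_{[l]}(x)-u_{[l]}(y)|\le K(|x-y|+2/L_0)\text{ for all }l,x,y\},
$$

where $K$ is the constant in Section 3.

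The recursion takes a number $b\in[\sqrt\delta,1]$ and inputs $(a_t,\omega_t)$, $1\le t\le2n_0$. Set

$$
\Lambda=\log^2(1/\delta),\qquad \eta=\Lambda^2/n,\qquad T=b/(\delta\Lambda),\qquad \Gamma=T/\Lambda .
$$

Define $\Phi_z\in\mathcal V$ by $\langle\Phi_z,u\rangle=u(z)$ for all $u\in\mathcal V$. Let $[\cdot]_T$ denote truncation to $[-T,T]$, and let $\mathrm{Proj}$ be the $\|\cdot\|$-projection onto $\{u\in\mathcal V:N(u)\le\Gamma\}$. Starting from $v_1=0$, compute

$$
\zeta_t=a_t-\omega_t[v_t(Z_t)]_T,\qquad v_{t+1}=\mathrm{Proj}(v_t+\eta\zeta_t\Phi_{Z_t}),\qquad \Theta=\frac1{n_0}\sum_{t=n_0+1}^{2n_0}\zeta_tV_t. \tag{5}
$$

Let $\widehat\theta_j$ be the output $\Theta$ for

$$
b=\sqrt\delta,\qquad a_t=\psi_\tau(Y_t-\widehat m(Z_t)),\qquad \omega_t=(2b)^{-1}I\{|Y_t-\widehat m(Z_t)|\le b\}. \tag{6}
$$

Let $\widehat\sigma_j^2$ be the output for $b=1$, $a_t=V_t$ and $\omega_t=1$. The corrected utility and the selected set are

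$$
\widehat\varrho_j=\frac{\widehat\theta_j}{\sqrt{\tau(1-\tau)\max(\widehat\sigma_j^2,\delta)}},\qquad \widehat{\mathcal M}_{\nu_n}=\{j:|\widehat\varrho_j|\ge\nu_n\}. \tag{7}
$$

## 3. Theoretical Properties

We assume that the following conditions hold for every $j$, with fixed $d>1$ and $K\ge1$.

**(D1)** The density of $\mathbf X_{\mathcal S_j}$ lies between $1/K$ and $K$ on the unit cube.

**(D2)** The functions $m_j$ and $g_j$ exist. Each of their components $\phi$ satisfies $\|\phi'\|_\infty\le K$ and $|\phi^{(q)}(x)-\phi^{(q)}(y)|\le K|x-y|^{d-q}$.

**(D3)** The conditional density of $Y$ given $(X_j,\mathbf X_{\mathcal S_j})$ is $K$-Lipschitz on $\mathbb R$, and it is at least $1/K$ at $m_j(\mathbf X_{\mathcal S_j})$.

**(D4)** $\sigma_j^2\ge1/K$.

These correspond to conditions (C1), (C2), (C4) and (C5) of [8], with the Lipschitz requirement in (C4) read globally. Condition (D1) concerns only the conditional variables, whereas [8] imposes it on all of $\mathbf X$. We do not require $m_j$ to be bounded uniformly in $n$. We also do not require $m_j$ and $g_j$ to be the true conditional quantile and mean. The restriction $d>1$ is implicit in Theorem 1(ii) of [8], whose hypotheses force both $L_n=o(n^\kappa)$ and $L_n\ge cn^{\kappa/d}$.

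We begin with the original statistic.

**Proposition 1.** *Assume (D1)–(D4) and, as in [8], that $E(X_j\mid\mathbf X_{\mathcal S_j})=g_j$. There are $c,C>0$, depending only on $(\tau,d,K)$, such that*

$$
P(|\widetilde\varrho_j-\varrho_j|>Ct)\le Ce^{-nt^2}
$$

*for every $t>0$ with $r_nL\le nt^2$, $r_nL^{-2d}\le t^2$ and $Lt^2\le c$.*

Under the rate conditions of Theorem 1(ii) in [8], one may take $t$ to be a constant multiple of $r_nn^{-\kappa}$. For deviations of this order, (1) is therefore replaced by $C\exp(-cr_n^2n^{1-2\kappa})$.

The factor $a_0^{2r_n}$ disappears because (D1) gives $\|u\|^2/K\le Eu^2\le K\|u\|^2$ in every dimension. The following lemma strengthens the upper bound and is used throughout the proofs.

**Lemma 1.** *There is an absolute constant $C$ such that $\int v^2e^{|u|}\le C\|v\|^2$ for every $r$ and all additive $u,v$ with $N(u)\le1$.*

The hypotheses of Proposition 1 force $t^2\ge r_nn^{-2d/(2d+1)}$. The corrected statistic reaches the square of this accuracy.

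**Theorem 1.** *Assume (D1)–(D4). There are $C_0,\delta_0>0$, depending only on $(\tau,d,K)$, such that the following statements hold whenever*

$$
r_nn^{-2d/(2d+1)}\le\delta\le\delta_0 .
$$

*(i) For each $j$, $P(|\widehat\varrho_j-\varrho_j|>C_0\delta)\le9e^{-n\delta^2}$. Hence*

$$
P\Big(\max_{j\le p_n}|\widehat\varrho_j-\varrho_j|>C_0\delta\Big)\le9p_ne^{-n\delta^2}.
$$

*(ii) If $\min_{j\in\mathcal M_*}|\varrho_j|\ge\nu_n+C_0\delta$, then*

$$
P(\mathcal M_*\subset\widehat{\mathcal M}_{\nu_n})\ge1-9s_ne^{-n\delta^2}.
$$

*(iii) If $\nu_n\ge2C_0\delta$, then with probability at least $1-9p_ne^{-n\delta^2}$ every selected $j$ has $|\varrho_j|\ge\nu_n/2$. On this event, $|\widehat{\mathcal M}_{\nu_n}|\le2\nu_n^{-1}\sum_j|\varrho_j|$.*

In particular, take $\nu_n=2C_0\delta$ with

$$
\delta=\sqrt{\frac{\log(np_n)}{n}}+r_nn^{-2d/(2d+1)}, \tag{8}
$$

and suppose that $\delta\le\delta_0$. Signals of size $3C_0\delta$ then suffice for sure screening. If the inactive predictors have zero NQPC, recovery is exact with probability at least $1-9/n$. When $p_n\to\infty$, one may replace $\log(np_n)$ by $2\log p_n$, and the failure probability is at most $9/p_n$.

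For the converse, let $\mathcal S_j=\{1,\dots,r_n\}\setminus\{j\}$. Let $\mathcal P_n(\Delta)$ be the class of laws satisfying (3) and (D1)–(D4) for which:

- $\mathbf X$ is uniform on $[0,1]^{p_n}$;
- $\mathcal M_*$ consists of $1,\dots,r_n$ and one further index;
- $|\varrho_j|\ge\Delta$ for $j\in\mathcal M_*$, and $\varrho_j=0$ otherwise.

**Theorem 2.** *Let $d>1$, and let $K$ exceed a constant depending only on $\tau$. Suppose that $p_n\to\infty$, $p_n\ge2r_n$, $\log p_n\le n/2$ and $r_n\le n^{2d/(2d+1)}$. There is $c_0>0$ such that, with*

$$
\Delta_n=c_0\left(\sqrt{\frac{\log p_n}{n}}+\frac{r_nn^{-2d/(2d+1)}}{\log^2n}\right),
$$

*every sequence of selection rules $\widehat{\mathcal M}$ satisfies*

$$
\inf_{P\in\mathcal P_n(\Delta_n)}P\big(\mathcal M_*\subset\widehat{\mathcal M},\ |\widehat{\mathcal M}|\le s_n+\sqrt{p_n}\big)\longrightarrow0 .
$$

The two theorems match up to a constant in the first term and up to $\log^2n$ in the second. The same holds for uniform estimation of the NQPC, because thresholding an estimator with uniform error below $\Delta_n/2$ recovers $\mathcal M_*$.

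On the polynomial scale there is no gap. Let $\log p_n\asymp n^{\kappa_p}$ and $r_n\asymp n^{\kappa_r}$, with $0<\kappa_p<1$ and $0\le\kappa_r<2d/(2d+1)$. The critical exponent for signals $n^{-\kappa}$ is

$$
\kappa^*=\min\Big\{\frac{1-\kappa_p}{2},\ \frac{2d}{2d+1}-\kappa_r\Big\}.
$$

Exact recovery over $\mathcal P_n(n^{-\kappa})$ is possible for $\kappa<\kappa^*$. For $\kappa>\kappa^*$, sure screening is impossible even with $\sqrt{p_n}$ false selections.

## 4. Algorithm for Corrected NQPC-SIS

**Algorithm 1.**

1. Given the conditional sets and $(d,K)$, choose $\delta$ as in (8).
2. For each $j$:
   - (2a) compute the pilot $\widehat m$ from the last third of the sample;
   - (2b) run (5) on the first two thirds with the inputs (6) to obtain $\widehat\theta_j$;
   - (2c) run (5) with $b=1$, $a_t=V_t$ and $\omega_t=1$ to obtain $\widehat\sigma_j^2$.
3. Return the set in (7).

Every optimization involved is convex and finite dimensional. The pilot and the iterates in step (2b) do not involve $X_j$, so predictors with a common conditional set can share them.

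If the conditional sets are chosen from independent data and satisfy (D1)–(D4), Theorem 1 applies conditionally. Suppose instead that they are chosen from the same data, and that (D1)–(D4) hold for all pairs $(j,\mathcal S)$ with $j\notin\mathcal S$ and $|\mathcal S|\le r_n$. A union bound then gives the uniform statement in Theorem 1(i), with $(p_n+1)^{r_n+1}$ in place of the factor $p_n$.

## 5. Concluding Remarks

Under (D1)–(D4), the cost of additive adjustment in NQPC screening is the squared error rate of additive regression, up to a factor $\log^2n$. We have not closed this logarithmic gap, and we do not treat $d\le1$.

The method uses $d$ and $K$, and its finite sample performance is not studied here. Condition (D1), inherited from [8], is strong when $r_n$ is large. Finally, the regression functions in Theorem 2 have bounded components but unbounded sums as $r_n$ grows. Its second term is therefore not claimed for the smaller class in which $m_j$ is uniformly bounded.

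## Appendix A. Technical Proofs

Constants $c,C>0$ may change between occurrences. They depend only on $(\tau,d,K)$ and on constants named in the statement being proved. In the proofs for Theorem 1, $\delta_0$ is chosen last and sufficiently small, which also makes $n$ large. The density in (D3) is bounded by $\sqrt K\le K$. By (D1), Lemma 1 also holds with expectation in place of the integral. In particular, for all additive $u,v$,

$$
E(v^2|u|)\le C\|v\|^2N(u). \tag{A1}
$$

**Proof of Lemma 1.** Since $e^{|u|}\le e^u+e^{-u}$, it suffices to treat $e^u$. For $|y|\le1$ we have $e^y\le1+y+y^2$ and $|e^y-1|\le2|y|$. Thus $1\le\int e^{u_{[l]}}\le1+\|u_{[l]}\|^2$ and $\int e^u\le e^2$.

The probability measure $Q$ with density proportional to $e^u$ is a product measure, and each factor has density at most $e$. Hence $\mathrm{var}_Q(v)\le e\|v\|^2$. Since $\int v_{[l]}=0$,

$$
|E_Qv_{[l]}|\le\Big|\int v_{[l]}(e^{u_{[l]}}-1)\Big|\le2\|v_{[l]}\|\,\|u_{[l]}\| .
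$$

The Cauchy–Schwarz inequality gives $|E_Qv|\le3\|v\|$. Therefore $\int v^2e^u\le e^2(9+e)\|v\|^2$. □

**Lemma A1.** *Assume (D1)–(D3), and let $s>0$. Let $\mathcal K'$ be a convex subset of a linear space $\mathcal W$ of additive functions with $\dim\mathcal W\le C_1ns^2$. Let $\bar m\in\mathcal K'$ satisfy $\|\bar m-m\|\le C_1s$. Let $\check m$ minimize the empirical check loss over $\mathcal K'$ on $n'\in[n/4,n]$ observations. There are constants $D,c_*>0$ such that, if*

$$
N(u-m)\le c_*\quad\text{for all }u\in\mathcal K'\text{ with }\|u-\bar m\|\le Ds,
$$

*then $P(\|\check m-\bar m\|>Ds)\le e^{-ns^2}$.*

**Proof.** Put $\mathcal R(u)=E\{\rho_\tau(Y-u)-\rho_\tau(Y-m)\}$, and let $F$ be the distribution function of $Y$ given $(V,Z)$. Integrating the derivative of the check loss and using (4) gives

$$
\mathcal R(m+h)=E\int_0^{h}\{F(m+y)-F(m)\}\,dy .
$$

By (D3), the inner integral lies between $h^2/(2K)-K|h|^3/6$ and $Kh^2/2$. Thus $\mathcal R(\bar m)\le Cs^2$. By (A1), $\mathcal R(m+h)\ge c\|h\|^2$ whenever $N(h)\le c_*$, for a small $c_*\le1/2$.

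Let $D>\max(1,C_1)$, let $\mathbb P$ be the empirical measure, and define

$$
B=\{h\in\mathcal W:\|h\|\le Ds,\ N(h)\le1\},\qquad G=\sup_{h\in B}\big|(\mathbb P-P)\{\rho_\tau(Y-\bar m-h)-\rho_\tau(Y-\bar m)\}\big| .
$$

If $\|\check m-\bar m\|>Ds$, convexity gives $u\in\mathcal K'$ with $\|u-\bar m\|=Ds$ whose empirical loss is at most that of $\bar m$. Then $u-\bar m\in B$, so

$$
G\ge\mathcal R(u)-\mathcal R(\bar m)\ge c(D-C_1)^2s^2-Cs^2. \tag{A2}
$$

The loss difference is 1-Lipschitz in $h(Z)$ and vanishes at zero. For independent random signs $\epsilon_i$ and $\lambda>0$, symmetrization [19, Lemma 2.3.1] and contraction [20, Theorem 4.12] therefore give

$$
Ee^{\lambda G}\le E\exp\Big(4\lambda\sup_{h\in B}|\mathbb P\epsilon h|\Big).
$$

As $B$ is a symmetric convex body, there is $B'\subset B$ with $|B'|\le5^{\dim\mathcal W}$ and $B\subset B'+B/2$. The last supremum is then at most $2\max_{h\in B'}\mathbb P\epsilon h$. Lemma 1 gives $E\cosh(h/D)\le1+Cs^2$ for $h\in B$, with $C$ free of $D$. For $\lambda=n'/(8D)$ we obtain $Ee^{\lambda G}\le e^{Cns^2}$. Hence $G\le CDs^2$ with probability at least $1-e^{-ns^2}$. For large $D$, this excludes (A2). □

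**Proof of Proposition 1.** Let $\mathcal W\subset\mathcal V_L$ be the additive spline space, so that $\dim\mathcal W\le Cnt^2$. Each component in (D2) is within $CL^{-d}$ of a spline of degree $q$ in the supremum norm [21, Chapter XII]. Center the best uniform approximants and add them to the intercepts. This gives $\bar m,\bar g\in\mathcal W$ with $N(\bar m-m)\le Ct$ and $N(\bar g-g)\le Ct$.

The supremum of a polynomial of degree $q$ on an interval is at most $q+1$ times its root mean square. Thus $N(u)\le(q+1)\sqrt L\|u\|$ on $\mathcal V_L$. Since $Lt^2$ is small, Lemma A1 gives $\|\widetilde m-m\|\le Ct$. This bound and each bound below hold outside an event of probability at most $Ce^{-nt^2}$.

Write $W=V-g$, and let $\|\cdot\|_n$ be the empirical norm. Since $0\le g\le1$ on the cube, the oscillations of its components sum to at most one. A best approximant is at least as close as the zero function, so $\|\bar g-g\|_\infty\le2$. Bernstein's inequality gives $\|\bar g-g\|_n\le Ct$.

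Given the $Z_i$, the $W_i$ are independent, centered and bounded by one. By Hoeffding's inequality on a $1/2$-net of size $5^{\dim\mathcal W}$, their empirical projection on $\mathcal W$ has $\|\cdot\|_n$-norm at most $Ct$. Hence $\|\widetilde g-g\|_n\le Ct$. Another application of Hoeffding's inequality gives $\big|\,\|V-\widetilde g\|_n-\sigma\big|\le Ct$.

The sets $\{y<u(z)\}$, $u\in\mathcal W$, have VC index at most $\dim\mathcal W+2$. The maximal inequality for VC classes [19, Theorems 2.6.7 and 2.14.1] gives

$$
E\sup_{u\in\mathcal W}|(\mathbb P-P)\psi_\tau(Y-u)W|\le C\sqrt{\dim\mathcal W/n}.
$$

By the bounded differences inequality, the supremum is at most $Ct$. Finally, $|E[\{\psi_\tau(Y-u)-\psi_\tau(Y-m)\}W]|\le C\|u-m\|$ for each fixed $u$. The sample numerator is therefore within $Ct$ of $\theta$, and (D4) completes the proof. □

We next study the recursion. Let $\Pi$ be the Lebesgue orthogonal projection on $\mathcal V$. Consider a random weight $\omega\ge0$ such that, for some additive $h$,

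$$
\frac1{2K}-K|h(Z)|\le E(\omega\mid Z)\le K. \tag{A3}
$$

Define the self-adjoint operator $A$ on $\mathcal V$ by $\langle Au,v\rangle=E(\omega uv)$.

**Lemma A2.** *Assume (D1) and (A3), with $N(h)$ below a sufficiently small constant. For $u\in\mathcal V$, $0<\eta\le K^{-2}$ and integers $t\ge0$,*

$$
\langle Au,u\rangle\ge c\|u\|^2,\qquad N\{(I-\eta A)^tu\}\le Ce^{-c\eta t}N(u),\qquad N(A^{-1}u)\le CN(u).
$$

*Moreover, $N(\Pi F)\le C\|F\|_\infty$ for every bounded function $F$.*

**Proof.** Let $w(z)$ be $E(\omega\mid Z=z)$ times the density of $Z$. Then $Au=\Pi(wu)$, $0\le w\le K^2$ and $w\ge(2K^2)^{-1}-|h|$. Lemma 1 gives $\int|h|u^2\le CN(h)\|u\|^2$, and also $\int|h|\,dz_{-l}\le2N(h)$. So for small $N(h)$, the spectrum of $A$ and the values of $w_l(z_l)=\int w\,dz_{-l}$ lie in $[c_1,K^2]$, where $c_1=(4K^2)^{-1}$.

Let $M(u)$ be the largest root mean square of a component $u_{[l]}$ over one of the $L_1$ intervals. On $\mathcal V$,

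$$
M(u)\le\max_l\|u_{[l]}\|_\infty\le(q+1)M(u).
$$

If $\Pi_1$ is the univariate piecewise polynomial projection, then $(\Pi F)_{[l]}=\Pi_1(\int F\,dz_{-l})-\int F$. Since $\Pi_1$ acts separately on each interval, this proves the last assertion.

The same formula gives

$$
(Au)_{[l]}=\Pi_1(w_lu_{[l]})+\Pi_1\Big\{\int w(u-u_{[l]})\,dz_{-l}\Big\}-\int wu .
$$

Both integrals are at most $K^2\|u\|$ in absolute value. On the polynomials over each interval, $\phi\mapsto\Pi_1(w_l\phi)$ is self-adjoint with spectrum in $[c_1,K^2]$. Consequently,

$$
M\{(I-\eta A)u\}\le(1-c_1\eta)M(u)+2K^2\eta\|u\|,\qquad \|(I-\eta A)u\|\le(1-c_1\eta)\|u\| .
$$

Thus $I-\eta A$ contracts the norm $M(u)+4K^2c_1^{-1}\|u\|$ by the factor $1-c_1\eta/2$. This norm is equivalent to $N$, with constants free of $r$ and $L_1$. The second assertion follows, and the third follows from $A^{-1}=\eta\sum_{t\ge0}(I-\eta A)^t$. □

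**Lemma A3.** *Let $(a_t,\omega_t,V_t,Z_t)$ be independent copies of $(a,\omega,V,Z)$, where $|a|\le1$, $0\le\omega\le1/b$ and $\sqrt\delta\le b\le1$. Assume the hypotheses of Lemma A2 and $r_nn^{-2d/(2d+1)}\le\delta\le\delta_0$, with $\delta_0$ sufficiently small. Define*

$$
\alpha=E(a\Phi_Z),\qquad \beta=E(\omega V\Phi_Z),\qquad \gamma=A^{-1}\beta,\qquad \theta^*=E\{a(V-\gamma)\},
$$

*and suppose that $\|\alpha\|^2\le C_1b$. Then $N(\gamma)\le C$, and the output of (5) satisfies*

$$
P(|\Theta-\theta^*|>C\delta)\le4e^{-n\delta^2}.
$$

**Proof.** *Step 1: preparations.* Both $\alpha$ and $\beta$ are projections of functions bounded by $K^2$. With $v^*=A^{-1}\alpha$, Lemma A2 gives $N(\beta)+N(\gamma)+N(v^*)\le C$ and $\|v^*\|^2\le Cb$. For small $\delta_0$ we have $T\ge\Gamma\ge\max\{1,2N(v^*)\}$. Put $e_t=v_t-v^*$, so that $N(e_t)\le2\Gamma$.

Let $k=r_nL_1$. Then $\|\Phi_z\|^2\le Ck$ and

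$$
k\le2r_n^{1+1/(2d)}\delta^{-1/d}\le2n\delta^{1-1/(2d)}.
$$

Since $d>1$, for small $\delta_0$ this implies

$$
\eta k\le b/\Lambda^2\le K^{-2}. \tag{A4}
$$

By Lemma 1, $\|v_t-[v_t]_T\|^2\le e^{-\Lambda}\int v_t^2e^{|v_t|/\Gamma}\le C\Gamma^2e^{-\Lambda}\le\delta^4$. Let $E_t$ denote expectation given the first $t-1$ observations. For $u\in\mathcal V$ determined by those observations, it follows that

$$
E_t\{\zeta_tu(Z_t)\}=-\langle Ae_t,u\rangle+O(\delta^2\|u\|),\qquad E_t(\zeta_tV_t)=\theta^*-\langle\beta,e_t\rangle+O(\delta^2). \tag{A5}
$$

Also,

$$
|\zeta_t|\le\frac{2T}b=\frac2{\delta\Lambda},\qquad E_t(\zeta_t^2\mid Z_t)\le C\Big\{1+\frac{\min(v_t(Z_t)^2,T^2)}b\Big\}. \tag{A6}
$$

Sums below run over $1\le t\le2n_0$. For bounded adapted $D_t$ and fixed $\lambda>0$, with probability at least $1-e^{-n\delta^2}$,

$$
\sum(D_t-E_tD_t)\le\lambda\sum E_t(D_t^2e^{\lambda|D_t|})+n\delta^2/\lambda. \tag{A7}
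$$

This follows from $e^y\le1+y+y^2e^{|y|}$ and Markov's inequality for the resulting exponential supermartingale. We apply (A7) four times.

*Step 2: the iterates and the projection residuals.* Let $R_t=v_t+\eta\zeta_t\Phi_{Z_t}-v_{t+1}$, and let $N^*$ be the dual norm of $N$ on $\mathcal V$. The projection property gives $\langle R_t,v_{t+1}\rangle=\Gamma N^*(R_t)$. Hence $2\langle R_t,e_{t+1}\rangle\ge\Gamma N^*(R_t)$. Taking squared norms in $e_{t+1}+R_t=e_t+\eta\zeta_t\Phi_{Z_t}$ yields

$$
\|e_{t+1}\|^2+\Gamma N^*(R_t)\le\|e_t\|^2+2\eta\zeta_te_t(Z_t)+C\eta^2k\zeta_t^2. \tag{A8}
$$

First take $D_t=\zeta_te_t(Z_t)$ and $\lambda=c'b/T^2$, with $c'\le1/4$. Then $\lambda|D_t|\le|e_t(Z_t)|/(2\Gamma)$. By (A6) and Lemma 1,

$$
E_t(D_t^2e^{\lambda|D_t|})\le CT^2\|e_t\|^2/b.
$$

By (A5), $E_tD_t\le-c\|e_t\|^2+C\delta^4$. For small $c'$, inequality (A7) gives

$$
\sum\zeta_te_t(Z_t)\le-c\sum\|e_t\|^2+Cnb/\Lambda^2 .
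$$

Next take $D_t=\zeta_t^2$ and $\lambda=(\delta\Lambda/2)^2$, so that $\lambda D_t\le1$. Then (A6), (A7) and $\|v^*\|^2\le Cb$ give

$$
\sum\zeta_t^2\le Cn+Cb^{-1}\sum\|e_t\|^2 .
$$

Sum (A8), divide by $\eta$, and insert these two bounds. Using (A4) and $\|e_1\|^2/\eta\le Cnb/\Lambda^2$, we get

$$
\frac\Gamma\eta\sum N^*(R_t)+\Big(c-\frac C{\Lambda^2}\Big)\sum\|e_t\|^2\le\frac{Cnb}{\Lambda^2}.
$$

Since $\Lambda$ is large and $\Gamma=b/(\delta\Lambda^2)$,

$$
\sum\|v_t\|^2\le Cnb,\qquad \eta^{-1}\sum N^*(R_t)\le Cn\delta. \tag{A9}
$$

*Step 3: cancellation of the linear error.* Let $\pi_t=I(t>n_0)$. Define nonrandom functions backwards by

$$
\gamma_{2n_0}=0,\qquad \gamma_{t-1}=(I-\eta A)\gamma_t+\eta\pi_t\beta .
$$

Lemma A2 gives $N(\gamma_t)\le C$ for all $t$, and $\|\gamma_0\|\le Ce^{-c\eta n_0}\le\delta$. The two recursions imply

$$
\langle\gamma_t,e_{t+1}\rangle-\langle\gamma_{t-1},e_t\rangle=\eta\langle A\gamma_t-\pi_t\beta,e_t\rangle+\eta\zeta_t\gamma_t(Z_t)-\langle\gamma_t,R_t\rangle .
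$$

Now take $D_t=\zeta_t\{\pi_tV_t-\gamma_t(Z_t)\}$. By (A5),

$$
E_tD_t=\pi_t\theta^*+\langle A\gamma_t-\pi_t\beta,e_t\rangle+O(\delta^2).
$$

Summing the last two displays over $t$ and combining them gives

$$
n_0(\Theta-\theta^*)=\sum(D_t-E_tD_t)+\frac1\eta\Big\{\sum\langle\gamma_t,R_t\rangle-\langle\gamma_0,e_1\rangle\Big\}+O(n\delta^2).
$$

The middle term is $O(n\delta)$, by (A9) and the bounds on $\gamma_t$.

For the first term, $\delta|D_t|\le2\{1+|\gamma_t(Z_t)|\}/\Lambda$. Since $N(\gamma_t)\le C$ and $\Lambda$ is large, (A6) and Lemma 1 give

$$
E_t(D_t^2e^{\delta|D_t|})\le C\int(1+v_t^2/b)(1+\gamma_t^2)e^{2|\gamma_t|/\Lambda}\le C(1+\|v_t\|^2/b).
$$

Apply (A7) to $D_t$ and to $-D_t$, with $\lambda=\delta$. By (A9), the first term is also $O(n\delta)$. □

**Proof of Theorem 1.** *The pilot.* Approximate each component of $m$ by its Taylor polynomials on the $L_0$ intervals, and center the result. The uniform error before centering is at most $KL_0^{-d}$. This gives $\bar m\in\mathcal K$ with $\|\bar m-m\|^2\le K^2r_nL_0^{-2d}\le K^2\delta$. Also,

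$$
\dim\mathcal V_{L_0}\le Cr_n^{1+1/(2d)}\delta^{-1/(2d)}\le Cn\delta.
$$

For $u\in\mathcal K$, each component $\phi$ of $u-m$ satisfies $|\phi(x)-\phi(y)|\le2K(|x-y|+1/L_0)$. Averaging over an interval of length $\delta^{1/3}$ containing $x$ gives

$$
|\phi(x)|\le\delta^{-1/6}\|\phi\|+2K(\delta^{1/3}+\delta^{1/(2d)}).
$$

Thus $N(u-m)$ is uniformly small when $\|u-m\|\le C\sqrt\delta$ and $\delta_0$ is small. Lemma A1 applies with $s=\sqrt\delta$. With probability at least $1-e^{-n\delta}$, the error $h=m-\widehat m$ satisfies $\|h\|^2\le C\delta$, and $N(h)$ is as small as Lemma A2 requires. We condition on such a pilot.

*The numerator.* Take $a$, $\omega$ and $b$ from (6). Let $f$ and $F$ be the density and distribution function of $Y$ given $(V,Z)$, and put $\bar\omega=E(\omega\mid V,Z)$. Then $\bar\omega\le K$ and $|\bar\omega-f(\widehat m)|\le Kb$, so (A3) holds. Moreover,

$$
E\{a-\psi_\tau(Y-m)\mid V,Z\}=F(m)-F(\widehat m)=\bar\omega h+O(h^2+b|h|). \tag{A10}
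$$

By (4) and $|F(m)-F(\widehat m)|\le K|h|$, we have $\|\alpha\|\le C\|h\|$. Lemma A3 therefore gives $|\widehat\theta-\theta^*|\le C\delta$, except with probability $4e^{-n\delta^2}$.

By (4), $\theta=E\{\psi_\tau(Y-m)(V-\gamma)\}$. Combining (A10), (A1) and $N(\gamma)\le C$ gives

$$
\theta^*-\theta=E\{\omega h(V-\gamma)\}+O(\|h\|^2+b\|h\|).
$$

The remainder is $O(\delta)$. Since $A\gamma=\beta$, we have $E\{\omega u(V-\gamma)\}=0$ for every $u\in\mathcal V$. As $\widehat m\in\mathcal V$, we may replace $h$ in the leading term by $m-\Pi m$. That term is thus at most

$$
C\|m-\Pi m\|\le C\sqrt{r_n}\,L_1^{-d}\le C\delta
$$

in absolute value. Hence $|\widehat\theta-\theta|\le C\delta$.

*The denominator.* Apply Lemma A3 with $a=V$, $\omega=b=1$ and $h=0$. Now $\gamma$ is the $L_2(P)$ projection of $V$ on $\mathcal V$. Thus $\theta^*=\sigma^2+E(g-\gamma)^2$, and $E(g-\gamma)^2\le K\|g-\Pi g\|^2\le C\delta^2$. So $|\widehat\sigma^2-\sigma^2|\le C\delta$, except with probability $4e^{-n\delta^2}$.

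The three failure probabilities sum to at most $9e^{-n\delta^2}$. With (D4), this proves (i). Parts (ii) and (iii) follow by union bounds over $\mathcal M_*$ and over all $j$, respectively. □

**Proof of Theorem 2.** Write $r=r_n$, $p=p_n$ and $Z=(X_1,\dots,X_r)$. Let $\varphi$, $F_0$ and $y_\tau$ be the standard normal density, distribution function and $\tau$-quantile.

*Step 1: a family of models.* Call $\mu(z)=\sum_{l\le r}\mu_l(z_l)$ admissible if $\mu_l(0)=0$, $1/2\le\mu_l'\le3/2$, and $\mu_l^{(q)}$ has Hölder constant at most one for the exponent $d-q$. Let $\chi$ be an odd function with

$$
|\chi|\le1/2,\qquad |\chi'|\le1,\qquad J:=-\int_{-\infty}^{y_\tau}\varphi\chi>0.
$$

For $j>r$, let $P_{\mu,j}$ be the law under which $\mathbf X$ is uniform, $Y=\mu(Z)+\xi$, and $\xi$ has the following density given $\mathbf X$:

$$
\varphi(y)\{1+(2X_j-1)\chi(y)\}.
$$

Let $P_{\mu,0}$ be the corresponding law with $\chi=0$.

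Under $P_{\mu,j}$, the variable $\xi$ is standard normal and independent of $\mathbf X_{-j}$. Its conditional $\tau$-quantile is a nonconstant function of $X_j$ alone. Thus, for admissible $\mu$, model (3) holds with $\mathcal M_*=\{1,\dots,r,j\}$. For every $l$ we have $g_l=1/2$ and $\sigma_l^2=1/12$.

For $l>r$ we have $m_l=\mu+y_\tau$. Hence $\varrho_l=0$ if $l\ne j$, while $\theta_j=J/6$ and $\varrho_j\ge J$.

For $l\le r$ we have $m_l=\mu-\mu_l+y_l$, where $y_l$ is the $\tau$-quantile of $\mu_l(X_l)+\xi$ and $|y_l-y_\tau|\le2$. Since $\mu_l'\ge1/2$,

$$
\theta_l=-\mathrm{cov}\{F_0(y_l-\mu_l(X_l)),X_l\}\ge c .
$$

These formulas also verify (D1)–(D4) when $K$ exceeds a constant depending on $\tau$. So $P_{\mu,j}\in\mathcal P_n(\Delta_n)$ if $\mu$ is admissible, $c_0$ is small and $J\ge\Delta_n$.

Let $\mathcal A_j$ be the event that $\{1,\dots,r,j\}\subset\widehat{\mathcal M}$ and $|\widehat{\mathcal M}|\le r+1+\sqrt p$. At most $2\sqrt p$ of these events occur at once. Thus, under any law of the sample, some $j>r$ satisfies

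$$
P(\mathcal A_j)\le4p^{-1/2}. \tag{A11}
$$

We treat separately the indices $n$ for which the first or the second term of $\Delta_n$ is larger.

*Step 2: the first term is larger.* Take $\mu(z)=\sum_lz_l$ and $\chi=a\tanh$, with $a^2=\log p/(2n)$. Then $J\ge ca\ge\Delta_n$. The likelihood ratio of $P_{\mu,j}^n$ to $P_{\mu,0}^n$ has second moment at most $(1+a^2/3)^n\le p^{1/6}$. Choose $j$ by (A11) under $P_{\mu,0}^n$. The Cauchy–Schwarz inequality gives $P_{\mu,j}^n(\mathcal A_j)\le2p^{-1/6}\to0$.

*Step 3: the second term is larger.* Now $r\ge n^{1/6}$ for large $n$. Put $L=\lfloor n^{1/(2d+1)}/\log n\rfloor$ and $k=rL\le n/\log n$. Fix a smooth $\phi$ with compact support in $(0,1)$, $\int\phi=0$ and $\int\phi^2=1$. Let $\Psi(z)\in\mathbb R^k$ have entries

$$
\sqrt L\,\phi(Lz_l-i+1),\qquad l\le r,\quad i\le L.
$$

Then $E\Psi\Psi^T=I_k$ and $|\Psi|^2\le Ck$.

Use the prior

$$
\mu(z)=\sum_lz_l+G^T\Psi(z),\qquad G\sim\mathcal N(0,n^{-1}I_k).
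$$

With probability tending to one, every entry of $G$ is at most $2\sqrt{\log n/n}$ in absolute value. The first derivative and the Hölder constant of each univariate perturbation are then at most $CL^{d+1/2}\sqrt{\log n/n}=o(1)$. So $\mu$ is admissible with prior probability tending to one. Let $\bar P_j$ and $\bar P_0$ be the prior mixtures of $P_{\mu,j}^n$ and $P_{\mu,0}^n$.

Put $\Sigma=\sum_{i\le n}\Psi(Z_i)\Psi(Z_i)^T$. The summands are independent and positive semidefinite, with norm at most $Ck$, and $E\Sigma=nI_k$. The matrix Chernoff bound [22, Theorem 1.1] gives

$$
P\{\lambda_{\max}(\Sigma)\ge xn\}\le k(e/x)^{xn/(Ck)}\qquad(x\ge e).
$$

For a large constant $C_2$, the event $\mathcal E=\{nI_k+\Sigma\preceq C_2nI_k\}$ therefore has probability tending to one.

Let $D=64C_2$. For large $n$ we can choose $a>0$ with

$$
\cos(y_\tau/a)=1,\qquad Dn\log n/k\le a^{-2}\le2Dn\log n/k .
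$$

Set $\chi(y)=a\sin(y/a)$. Two integrations by parts give $J=a^2\varphi(y_\tau)+O(a^3)$. Hence $J\ge c\,rn^{-2d/(2d+1)}/\log^2n\ge\Delta_n$ for small $c_0$.

*Step 4: the second moment.* Let $\mathcal D=(Y_i,Z_i)_{i\le n}$, $\xi_i=Y_i-\mu(Z_i)$ and $\mathcal L=d\bar P_j/d\bar P_0$. Under $\bar P_0$, the posterior of $G$ depends only on $\mathcal D$. It is Gaussian with covariance $(nI_k+\Sigma)^{-1}$. The ratio $\mathcal L$ is the posterior mean of $\prod_i\{1+(2X_{ij}-1)\chi(\xi_i)\}$. Expanding this product and integrating over the $X_{ij}$ gives

$$
\bar E_0(\mathcal L^2\mid\mathcal D)=\sum_{S\subset\{1,\dots,n\}}(a^2/3)^{|S|}c_S^2,\qquad c_S=\bar E_0\Big\{\prod_{i\in S}\sin(\xi_i/a)\,\Big|\,\mathcal D\Big\}.
$$

Let $w_S=\sum_{i\in S}\epsilon_i\Psi(Z_i)$, with independent random signs $\epsilon_i$. Write each sine in terms of complex exponentials and use the characteristic function of the posterior. On $\mathcal E$ this gives $|c_S|\le E_\epsilon\exp\{-|w_S|^2/(2C_2na^2)\}$.

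Let $H\sim\mathcal N(0,2(C_2na^2)^{-1}I_k)$ be independent of everything else. By Jensen's inequality,

$$
c_S^2\,I(\mathcal E)\le E_\epsilon\exp\{-|w_S|^2/(C_2na^2)\}=E_H\prod_{i\in S}\cos\{H^T\Psi(Z_i)\}.
$$

Sum over $S$ and integrate over the independent $Z_i$. With $\vartheta(H)=E_Z\cos\{H^T\Psi(Z)\}$, we obtain

$$
\bar E_0\{\mathcal L^2I(\mathcal E)\}\le E_H\{1+a^2\vartheta(H)/3\}^n. \tag{A12}
$$

Each $\sqrt LH_{li}$ has variance $\varsigma^2=2L/(C_2na^2)$, which lies between $128\log n/r$ and $256\log n/r$. In particular, $\varsigma\to0$. Let $U$ count the entries with $\varsigma/2\le\sqrt L|H_{li}|\le2\varsigma$. Each entry qualifies independently with probability above $1/2$, so $P(U<k/4)\le e^{-k/8}$.

For small $|x|$ we have $|\int_0^1e^{\mathrm ix\phi}|\le1-x^2/4$. The coordinates of $Z$ are independent. Hence, on $\{U\ge k/4\}$,

$$
|\vartheta(H)|\le\prod_{l=1}^r\Big\{\frac1L\sum_{i=1}^L\Big|\int_0^1e^{\mathrm i\sqrt LH_{li}\phi}\Big|\Big\}\le\exp\Big(-\frac{\varsigma^2U}{16L}\Big)\le n^{-2}.
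$$

The right side of (A12) is therefore at most $e^{1/n}+e^{na^2-k/8}$. This tends to one, because $na^2\le k/(D\log n)$ and $k\to\infty$.

Choose $j$ by (A11) under $\bar P_0$. The event $\mathcal E$ has the same probability under all the laws considered, so

$$
\bar P_j(\mathcal A_j)\le P(\mathcal E^c)+\big[\bar E_0\{\mathcal L^2I(\mathcal E)\}\,\bar P_0(\mathcal A_j)\big]^{1/2}\longrightarrow0 .
$$

Since $\mu$ is admissible with prior probability tending to one, there is a sequence of admissible $\mu$ with $P_{\mu,j}^n(\mathcal A_j)\to0$. □
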